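# The Cost of Rare-Event Simulation for Nearly Homogeneous Credit Portfolios with Linear Contagion

Claude

*Autonomous unpublished manuscript*

We study the cost of estimating the probability of a large default count among $n$ firms with constant baseline intensities and linear contagion. All intensities stay within a factor $1+\epsilon$ of a common value, where $\epsilon$ is at most a small constant. About $T=\lceil n^\gamma\rceil$ defaults are expected, $0<\gamma<1$, and the target count exceeds $T$ by a constant factor. If $\epsilon\ge C/\log n$, no polynomial-time estimator is strongly efficient on all such portfolios unless NP = RP. Under the randomized gap exponential time hypothesis, the worst-case cost in this range is $\exp(\Omega(\epsilon^3T/\log n))$. An unbiased importance sampling scheme attains this bound up to the constant in the exponent. If $\epsilon\le c/\log n$, a Markov chain estimator achieves vanishing relative error in polynomial time on every contagion network.

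*Subject classifications:* portfolio credit risk; rare-event simulation; computational complexity.

## 1. Introduction

Large losses in a credit portfolio are rare, and their probabilities are usually estimated by simulation. An unbiased estimator of a probability $\alpha$ is logarithmically efficient if its second moment is $\alpha^{2-o(1)}$, and strongly efficient if its second moment is $O(\alpha^2)$. The difference matters for large portfolios, because the first property still allows a superpolynomial number of replications.

Deng, Giesecke, and Lai (2012) prove logarithmic efficiency for a sequential importance sampling and resampling (SISR) scheme when the default intensities are asymptotically homogeneous. They do not expect strong efficiency, because of the noise and approximation error that resampling introduces. This leaves open how far better weights, or a different algorithm, could reduce the $o(1)$ term.

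This paper answers that question for their linear contagion model with constant baseline intensities, when the default count is of order $n^\gamma$, $0<\gamma<1$. Let $\epsilon$, assumed small, be the relative spread of the intensities. The answer changes at $\epsilon\asymp1/\log n$.

- Above this scale, the best worst-case second moment at polynomial cost is $\alpha^{2-\Theta(\epsilon^3/\log n)}$. The lower bound assumes the randomized gap exponential time hypothesis. For $\epsilon\to0$, it holds on portfolios that satisfy both assumptions of Deng et al.
- Below this scale, vanishing relative mean squared error is attainable in polynomial time.

Earlier methods for dynamic default models include the particle schemes of Carmona and Crépey (2010) and the logarithmically efficient importance sampling (IS) scheme of Giesecke and Shkolnik (2010). Djehiche et al. (2022) use subsolutions to treat portfolios made of homogeneous groups. On the negative side, Shapiro and Delgado-Eckert (2010) show that exact infection probabilities in network epidemics are NP-hard to compute, and Golowich et al. (2026) bound from below the number of particles needed by myopic particle filters. Our lower bound concerns approximation and covers all algorithms. Our upper bounds allow arbitrary networks, including those in which one firm affects all others. We know of no earlier matching bounds for this problem.

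Section 2 specifies the model and §3 states the results. Sections 4–6 prove them, and §7 concludes. An appendix proves some elementary estimates.

## 2. Portfolio Credit Risk with Linear Contagion

Let $N=(N^1,\dots,N^n)$ be the vector of default indicators, with $N_0=0$. A surviving firm $i$ defaults with intensity
$$\lambda^i=X^i+\sum_j\beta^{ij}N^j,$$
where $X^i>0$ and $\beta^{ij}\ge0$ are constants and $\beta^{ii}=0$. This is model (26) of Deng et al. (2012) with constant risk factors; see also Jarrow and Yu (2001). Let $J$ be the number of defaults by time $T$. The goal is to estimate $\alpha=\mathbb P(J=x)$.

Fix rational numbers $0<\gamma<1$ and $1<\zeta_1<\zeta_2$.

**Assumption A.** *For every $i$, $X^i\ge1/n$ and $X^i+\sum_j\beta^{ij}\le(1+\epsilon)/n$.*

**Assumption B.** *The horizon is $T=\lceil n^\gamma\rceil$, and $x$ is an integer in $[\zeta_1T,\zeta_2T]$.*

An *instance* is a portfolio and a level $x$ satisfying these assumptions. Write
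$$L=\log n,\qquad p=T/n,\qquad \bar p=(1+\epsilon)p,\qquad \Delta=\epsilon^3T/L.$$
Throughout, $n$ is large. Unless noted otherwise, $c$ and $C$ are positive constants that depend only on $\gamma,\zeta_1,\zeta_2$ and may change from line to line.

We rescale time so that the horizon is 1. Let $\tau_i\in[0,1]\cup\{\infty\}$ be the default time of firm $i$, with $\infty$ denoting survival, and write $\bar t=\min(t,1)$. Put $a_i=TX^i$, $A_{ij}=\beta^{ij}/X^i$, and $u_i(t)=\sum_jA_{ij}I(\tau_j<t)$. The rescaled intensity is $a_i(1+u_i(t))\in[p,\bar p]$, and
$$A_{ii}=0,\qquad \sum_jA_{ij}\le\epsilon. \tag{1}$$
The column sums of $A$ can be of order $\epsilon n$. With respect to Lebesgue measure plus a unit atom at $\infty$ in each coordinate, $\tau$ has density
$$\prod_i\big[a_i(1+u_i(\tau_i))\big]^{I(\tau_i\le1)}\exp\Big(-\int_0^{\bar\tau_i}a_i(1+u_i(t))\,dt\Big). \tag{2}$$

## 3. Efficiency Analysis

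### 3.1. Results

The lower bound concerns randomized Turing machines with rational inputs. The upper bounds count arithmetic operations, evaluations of $\exp$ and $\log$, and uniform variates, ignoring rounding as is customary in simulation.

The randomized *gap exponential time hypothesis* (Gap-ETH) is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It concerns 3-CNF formulas with $m$ variables and $O(m)$ clauses. It asserts that, for some $\eta>0$, no randomized $O(2^{\eta m})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a fraction $\eta$ of the clauses. Constants in statements that assume Gap-ETH may also depend on its constants.

There are positive constants $\epsilon_0,c_0,C_0$ for which the following theorems hold.

**Theorem 1.** *Let $\epsilon=\epsilon_n$ be a nonincreasing rational sequence, computable in time polynomial in $n$, with $C_0/L\le\epsilon\le\epsilon_0$ for large $n$. For some $c>0$, consider the task of estimating $\alpha$ within a factor $e^{c\Delta}$, with probability at least $3/4$, on every instance.*

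*(a) It cannot be done in polynomial time unless NP = RP.*

*(b) Under Gap-ETH, it cannot be done in time $O(e^{c\Delta})$.*

*If $\epsilon_n\to0$, both statements remain true for instances restricted to $x=(z+o(1))T$, for any fixed rational $z\in(\zeta_1,\zeta_2)$.*

**Theorem 2.** *If $c_0/L\le\epsilon\le\epsilon_0$, Algorithm 1 of §5 runs in polynomial time and returns, on every instance, an unbiased estimator with*
$$\mathbb E\hat\alpha^2\le\alpha^2e^{C\Delta}.$$

**Theorem 3.** *If $\epsilon\le c_0/L$, there is a polynomial-time estimator, not necessarily unbiased, with $\mathbb E(\hat\alpha-\alpha)^2\le\alpha^2/n$ on every instance.*

### 3.2. Discussion

Averaging independent replications turns a variance bound into an approximation algorithm. Theorem 1(a) therefore excludes strong efficiency at polynomial cost. By Theorem 1(b), with a smaller $c$, no unbiased estimator has both expected cost and relative second moment at most $e^{c\Delta}$ on all large instances. This includes SISR with any weights, sampling measure, and resampling schedule, once the cost of computing them is counted. Since $\log(1/\alpha)\asymp T$, Theorems 1 and 2 give the exponent $2-\Theta(\epsilon^3/\log n)$.

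Suppose $\epsilon_n\to0$ and $x\sim zT$. The intensities then equal $1/n+o(1/n)$ uniformly, which is Assumption 1 of Deng et al. in the form used in their display (21). Their Assumption 2 holds with $b=1/z$. For example, when $\epsilon_n\asymp(\log n)^{-1/2}$, the optimal cost under Gap-ETH is $\exp(\Theta(n^\gamma/\log^{5/2}n))$. In the other direction, Theorem 2 gives logarithmic efficiency for fixed $\epsilon\le\epsilon_0$, without asymptotic homogeneity.

The scales have a simple interpretation. A firm becomes likely to default in the rare event only if its default raises the probability of the event by a power of $n$. The portfolio has room for about $\epsilon T/L$ such firms. About $\epsilon^{-2}$ of them are needed to create an interaction of order one between two common counterparties, which allows about $\Delta$ interactions. Each interaction also rewards a counterparty's default by a factor $e^{\Theta(1/\epsilon)}$. If $1/\epsilon\gg L$, this reward forces the default, and no combinatorial choice remains.

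### 3.3. Exponential Tilting

Let $\mathcal Z=[\sqrt{\zeta_1},2\zeta_2]$, and let $\mathcal Z_n$ be a grid of $O(n)$ points in $\mathcal Z$ with mesh at most $1/n$. For $z\in\mathcal Z$, define
$$\Psi(z)=\mathbb Ez^J,\qquad d\mathbb P_z=\frac{z^J}{\Psi(z)}\,d\mathbb P,\qquad z'=\frac{z}{1+z\bar p}\ge1+c.$$
Changing $z$ by at most $1/n$ changes $z^J$ by a factor of at most $e$. Let $h(t,B)$ be the expectation of $z^J$ given that $B$ is the set of defaulted firms at time $t$. The appendix proves the following facts.

**Lemma 1.** *Uniformly over instances with $\epsilon\le\epsilon_0$ and over $z\in\mathcal Z$:*

*(a) $e^{-CT}\le\alpha\le e^{-cT}$, and $n^{-3}\le\mathbb P(J=k+1)/\mathbb P(J=k)\le n$ for $0\le k<n$.*

*(b) $\mathbb P_z\big(|J/T-z|>C\sqrt{\epsilon+1/L}\big)\to0$.*

*(c) Under the tilted law, from any initial state, each surviving firm $i$ defaults at rate at least $z'a_i$, and the total rate is at most $2n^2$. Moreover, $h(0,\{j\})\le2n^3\Psi(z)$ for all $j$.*

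## 4. The Lower Bound

### 4.1. Construction

We use the following consequence of the PCP theorem (Arora et al. 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $d_0,\eta_0>0$ such that it is NP-hard to estimate, within $\eta_0m$, the maximum cut of an $m$-vertex loopless multigraph with degrees in $[1,d_0]$. Under Gap-ETH, for suitable constants, this task takes randomized time $e^{\Omega(m)}$. Encoding cuts in a partition function is classical (Jerrum and Sinclair 1993). Here it must be done with weak, nonnegative contagion.

Fix a rational $z\in(\zeta_1,\zeta_2)$ and a large constant $D$, and let $k=\lceil D/\epsilon^2\rceil$. Implicit constants in §§4.1 and 4.2 do not depend on $D$. Given such a graph, set every $a_i=p$ and create the following firms.

- Each vertex $v$ has one *vertex firm*, which receives no contagion.
- Each edge $uv$ has $k$ *edge firms* $i$, with $A_{iu}=A_{iv}=\epsilon/2$.
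- Each vertex or edge firm $j$ has $d_j$ *leaves* $i$ of its own, with $A_{ij}=\epsilon$.

All other entries of $A$ vanish, and isolated firms bring the total to $n$. Assumption A holds.

Put $g_j=(z-1)\epsilon p\,d_j$. Choose the integers $d_j$ so that all edge firms have the same value $g\in[3L,3L+1]$ and
$$\Big|g_v-\log\frac1{p\delta}+\frac{k\deg v}{2}\log(1+\epsilon)\Big|\le1,\qquad \delta=\frac1{k\epsilon g}. \tag{3}$$
We have $k\epsilon\le2DL/C_0$. If $C_0$ is large in terms of $D$, then (3) is feasible and gives $(1-\gamma)L/2\le g_v\le2L$. This is the step that requires $\epsilon L$ to be large.

The construction uses $O(mkL/(\epsilon p))=O(Dnm/\Delta)$ nonisolated firms. It therefore fits whenever $m\le c_1\Delta$, for some $c_1=c_1(D)>0$.

### 4.2. The Generating Function

**Lemma 2.** *There are explicit numbers $\Psi_0$ and $\Lambda\ge D/10$ such that*
$$\log\Psi(z)=\log\Psi_0+\Lambda\cdot\mathrm{maxcut}+O(m).$$

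**Proof.** If its parent has default time $t$, a leaf contributes to $\mathbb Ez^J$ the factor
$$\ell(t)=z-(z-1)e^{-p-\epsilon p(1-\bar t)}.$$
The leaves of $j$ together contribute $\ell(1)^{d_j}\exp\{g_j(1-\bar t)+O(pL)\}$.

Condition on the vertex default times, and put $y_v=e^{-g\tau_v}$, with $y_v=0$ on survival. Apart from a power of $\ell(1)$, an edge firm for $uv$ and its leaves contribute
$$e^{O(pL)}\Big[1+\int_0^1zp\Big(1+\frac\epsilon2I(\tau_u<t)+\frac\epsilon2I(\tau_v<t)\Big)e^{g(1-t)}dt\Big].$$
Since $g\ge3L$, this equals
$$e^{O(pL)}\,\frac{zpe^g}{g}\Big(1+\frac\epsilon2(y_u+y_v)\Big).$$
The errors in the exponents sum to $O(mkpL)=o(m)$.

Let $\Psi_0$ be the product of a factor $\ell(1)$ for each leaf or isolated firm and a factor $zpe^g/g$ for each edge firm. Put
$$F(y)=k\sum_{uv}\log\Big(1+\frac\epsilon2(y_u+y_v)\Big).$$
Summing over the set $S$ of defaulted vertex firms gives
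$$\Psi(z)=\Psi_0e^{O(m)}\sum_S\int_{[0,1]^S}e^{F(y)}\prod_{v\in S}pe^{g_v(1-\tau_v)}d\tau_v. \tag{4}$$

We claim that the integral is $e^{O(m)}e^{F(1_S)}\prod_{v\in S}p\delta e^{g_v}$. On $[0,1]^m$, each partial derivative of $F$ lies in $[k\epsilon/4,d_0k\epsilon]$. For the lower bound, restrict to $\tau_v\le\delta$, where $1-y_v\le1/(k\epsilon)$ and $g_v\tau_v\le1$. For the upper bound, use $F(y)\le F(1_S)-\frac{k\epsilon}4\sum_{v\in S}(1-y_v)$ and split each integral at $1/g$:
$$\int_0^1\exp\Big\{-g_vt-\frac{k\epsilon}4(1-e^{-gt})\Big\}dt\le8\delta+\frac{e^{-k\epsilon/8}}{g_v}\le C\delta.$$
This proves the claim.

By (3), the term for $S$ in (4) is therefore
$$e^{O(m)}e^{F(1_S)}\prod_{v\in S}(1+\epsilon)^{-k\deg v/2}.$$
An edge with zero or two endpoints in $S$ contributes 1. An edge with one endpoint in $S$ contributes $e^\Lambda$, where
$$\Lambda=k\log\frac{1+\epsilon/2}{\sqrt{1+\epsilon}}=\frac k2\log\Big(1+\frac{\epsilon^2}{4(1+\epsilon)}\Big)\ge\frac D{10}.$$
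There are $2^m$ sets $S$, so the lemma follows. ∎

### 4.3. Proof of Theorem 1

We have $\Delta_n\ge n^{\gamma/2}$ and $\Delta_{n+1}\le2\Delta_n$ for large $n$. Given the graph, we can thus find $n=m^{O(1)}$ with $m\le c_1\Delta_n\le3m$ and build the portfolio in polynomial time. By Lemma 1(b),
$$\Psi(z)=(1+o(1))\sum_{x:\ |x/T-z|\le C\sqrt{\epsilon+1/L}}z^x\,\mathbb P(J=x). \tag{5}$$
For small $\epsilon_0$, all these levels satisfy Assumption B. If $\epsilon_n\to0$, they equal $(z+o(1))T$.

Run the supposed algorithm $O(L)$ times at each level and take medians. If $c\le c_1/3$, then (5) yields $\log\Psi(z)$ within $m+1$ with high probability. Lemma 2 gives the maximum cut within $O(m/D)$, which is less than $\eta_0m$ for large $D$.

In case (a), the procedure takes polynomial time. Hence NP ⊆ BPP, which implies NP = RP. In case (b), it takes time $m^{O(1)}e^{3cm/c_1}$, contradicting Gap-ETH when $c$ is small. ∎

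## 5. A Matching Importance Sampling Scheme

### 5.1. Algorithm

As in the subsolution method (Dupuis and Wang 2007), we derive a change of measure from an approximate value function. Each firm $j$ receives a reward $G_j(t)$ for defaulting at time $t$, determined by the firms it affects.

Given nonincreasing functions $G_j$ with $G_j(1)=G_j(\infty)=0$, define probability measures
$$\mu_j(dt)=Z_j^{-1}ze^{G_j(t)}a_je^{-a_jt}dt\quad(t\le1),\qquad \mu_j(\{\infty\})=Z_j^{-1}e^{-a_j}.$$
Here $Z_j\ge1$ is the normalizing constant. Let $s_j$ and $r_j$ be the survival function and hazard rate of $\mu_j$, and put $m_j=\mu_j[0,1]$. Define
$$(\mathcal TG)_j(t)=\sum_iA_{ij}\int_{\bar t}^1(r_i(v)-a_i)s_i(v)\,dv.$$

**Algorithm 1.**

1. For each $z\in\mathcal Z_n$, start from $G=0$. Repeat $n$ times: replace $G$ by the piecewise linear interpolant of $\mathcal TG$ with mesh $n^{-2}$. Set $\Phi(z)=\prod_jZ_j$.
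2. Select the $z$ that minimizes $z^{-x}\Phi(z)$.
3. Generate defaults sequentially under the measure $\mathbb Q_z$ with intensities $r_i(t)(1+u_i(t))$.
4. Return $\hat\alpha=I(J=x)\,d\mathbb P/d\mathbb Q_z$.

The densities of the $\mu_j$ are piecewise exponential, so all integrals and inversions are explicit. The running time is polynomial, and $\hat\alpha$ is unbiased. In the analysis, we use step 1 to define $G$, $\Phi(z)$, and $\mathbb Q=\mathbb Q_z$ for every $z\in\mathcal Z$. They depend continuously on $z$.

**Lemma 3.** *The functions $G_j$ are nonincreasing and $n$-Lipschitz, $r_j\ge z'a_j$, and $\sum_j\|G_j-(\mathcal TG)_j\|_\infty\le1$. Moreover,*
$$m_j\le z\bar pe^{G_j(0)},\qquad \sum_jG_j(0)\le1+\epsilon\sum_jm_j,\qquad \sum_jm_j\le\frac{zn\bar p+1}{1-\epsilon}. \tag{6}$$

**Proof.** If $G_j$ is nonincreasing, then $Z_js_j(t)\le e^{G_j(t)-a_jt}(1+z\bar p)$. Thus $r_j\ge z'a_j\ge a_j$, and $\mathcal T$ preserves monotonicity.

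A subprobability density on $[0,1]$ whose logarithm is $l$-Lipschitz is at most $1+l$. Hence, by (1),
$$\sum_j\mathrm{Lip}\,(\mathcal TG)_j\le\epsilon\sum_i(2+\mathrm{Lip}\,G_i).$$
The Lipschitz constants of every iterate therefore sum to at most $n$.

In the norm $\sum_j\|\cdot\|_\infty$, interpolation is nonexpansive and has error at most $1/n$. A change in $G_i$ changes $\mu_i$ in total variation by at most its supremum norm, so $\mathcal T$ contracts by the factor $2\epsilon$. This gives the bound on $G-\mathcal TG$.

The first two inequalities in (6) now follow from the definitions. The third follows from them and from $m_j\le\min(1,z\bar pe^{G_j(0)})\le z\bar p+G_j(0)$. ∎

The factors $1+u_i(\tau_i)$ in (2) cancel in the likelihood ratio. Consequently,
$$z^J\frac{d\mathbb P}{d\mathbb Q}=\Phi(z)e^R,\qquad \Big|R-\sum_{i,j}A_{ij}\xi_i(\tau_j)\Big|\le1, \tag{7}$$
where
$$\xi_i(t)=\int_{\bar t}^1(r_i(v)-a_i)\big(I(\tau_i>v)-s_i(v)\big)\,dv.$$

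We realize $\mathbb Q$ using independent data for each firm $i$. These consist of a time $\sigma_i\sim\mu_i$ and, for each $j$, a Poisson process of *arrows* $j\to i$ with rate $A_{ij}r_i(t)$ on $[0,\bar\sigma_i]$. Firm $i$ defaults at $\sigma_i$ or at the first arrow from a defaulted firm, whichever is earlier. The expected number of arrows $j\to i$ by time $t\le1$ is $A_{ij}\mu_i[0,t]$.

Let $\chi_i$ indicate that $\sigma_i\le1$ or that some arrow enters $i$. The $\chi_i$ are independent, they dominate the default indicators, and $\mathbb E\chi_i\le(1+\epsilon)m_i$.

### 5.2. The Likelihood Ratio

**Lemma 4.** *If $c_0/L\le\epsilon\le\epsilon_0$, then $\mathbb E_{\mathbb Q}e^{\pm2R}\le e^{C\Delta}$.*

**Proof.** Start with $\mathcal H=\{j:m_j\ge\sqrt p\}$. By (6), its members have $G_j(0)\ge cL$, so there are at most $C\epsilon T/L$ of them. While some $j\notin\mathcal H$ has $\sum_{i\in\mathcal H}A_{ij}>1$, add it to $\mathcal H$. By (1), the added firms form at most a fraction $\epsilon$ of the final set. Thus $\epsilon^2|\mathcal H|\le C\Delta$.

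Let $\mathbb Q'$ be the law obtained by deleting all arrows into $\mathcal H$. Since $(1+u)^2\le(1+\epsilon^2)(1+2u)$ for $0\le u\le\epsilon$,
$$\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^2\le(1+\epsilon^2)^{|\mathcal H|}\prod_{i\in\mathcal H}(1+2u_i(\tau_i))^{I(\tau_i\le1)}\exp\Big(-2\int_0^{\bar\tau_i}r_iu_i\,dt\Big).$$
The product is a likelihood ratio with respect to $\mathbb Q'$, so the left side has $\mathbb Q'$-mean at most $e^{C\Delta}$.

Split the double sum in (7) into the three parts below. By the Cauchy–Schwarz and Hölder inequalities, it suffices to show $\log\mathbb E_{\mathbb Q'}e^{\pm12R_l}\le C\Delta$ for each part $R_l$. Under $\mathbb Q'$, the times $\tau_i=\sigma_i$, $i\in\mathcal H$, are independent. For these firms, $\xi_i(t)$ is centered for fixed $t$, and
$$|\xi_i(t)|\le Y_i:=1+\int_0^{\bar\sigma_i}r_i\,dv.$$
The variable $Y_i-1$ is dominated by a unit exponential.

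*Terms with $i\notin\mathcal H$.* Here $\int_0^1r_i\,dv\le2\sqrt p$, so $|R_1|\le2\sqrt p\sum_i(\chi_i+m_i)$. The logarithmic moment is $O(\sqrt p\,T)=o(\Delta)$.

*Terms with $i\in\mathcal H$, $j\notin\mathcal H$.* Put $w_j=\sum_{i\in\mathcal H}A_{ij}\le1$. Then
$$|R_2|\le\sqrt L\sum_{j\notin\mathcal H}w_j\chi_j+\epsilon\sum_{i\in\mathcal H}(Y_i-\sqrt L)^+.$$
All summands are independent, and $\sum_jw_j\le|\mathcal H|$. The logarithmic moment is at most
$$C|\mathcal H|\big(\sqrt p\,e^{12\sqrt L}+e^{-\sqrt L}\big)=o(\Delta).$$

*Terms with $i,j\in\mathcal H$.* We use the standard decoupling argument (de la Peña and Giné 1999). For a uniformly random subset $S\subseteq\mathcal H$,
$$R_3=4\,\mathbb E_S\sum_{i\in S}\ \sum_{j\in\mathcal H\setminus S}A_{ij}\xi_i(\tau_j).$$
Given $S$ and the times in $\mathcal H\setminus S$, the inner sums are independent, centered, and bounded by $\epsilon Y_i$. Apply Jensen's inequality and $e^y\le1+y+y^2e^{|y|}$. For $\epsilon_0\le1/100$, the logarithmic moment is at most $C\epsilon^2|\mathcal H|\le C\Delta$. ∎

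### 5.3. The Default Count

**Lemma 5.** *Uniformly over instances and $z$, $\mathbb Q(|J-\mathbb E_{\mathbb Q}J|>T/L^5)\to0$.*

**Proof.** A firm defaults exactly when it ends a chain of distinct firms that starts with some $\sigma_j\le1$ and continues along arrows at increasing times. Let $k=\lceil6\log L\rceil$, and let $J_k$ count the firms reached by chains of at most $k$ arrows. The expected number of paths of $k+1$ arrows through distinct firms that end at $i$ is at most $m_i\epsilon^{k+1}$. Hence
$$\mathbb E_{\mathbb Q}(J-J_k)\le CT/L^6. \tag{8}$$

For a large constant $K$, let $t_j$ be the largest $t\le1$ with $\sum_iA_{ij}\mu_i[0,t]\le KL$. Call an arrow out of $j$ *early* if it occurs by $t_j$, and *late* otherwise. Call the data *good* if every $j$ has $\bar\sigma_j\le t_j$ and at most $L^2$ early outgoing arrows.

If $t_j<1$, Lemma 3 gives $G_j(0)-G_j(t_j)\ge cKL-2$ and $Z_j\ge cn^{-2}e^{G_j(0)}$. Thus $\mathbb Q(\bar\sigma_j>t_j)\le n^{-5}$ for large $K$. The number $O_j$ of early arrows out of $j$ satisfies
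$$\mathbb E2^{O_j}=\prod_i\mathbb E\exp\Big(A_{ij}\int_0^{t_j\wedge\sigma_i}r_i\,dt\Big)\le\prod_i\big(1+2A_{ij}\mu_i[0,t_j]\big)\le e^{2KL}.$$
The data are therefore good with probability at least $1-2n^{-4}$.

For good data, only the first arrow of a shortest chain can be late, since a chain can be restarted at the source of a late arrow. Resample the data of one firm $j$, and suppose both versions are good. A chain that avoids $j$, or begins with a late arrow from $j$, is valid in both versions. Any firm whose contribution to $J_k$ changes is thus within $k$ early arrows of $j$. So $J_k$ changes by at most $L^{2k+2}$. It does not change if $\chi_j=0$ in both versions.

The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes under such resamplings. It gives
$$\mathrm{Var}\,J_k\le CTL^{4k+4}=T^{1+o(1)}.$$
Chebyshev's inequality and (8) complete the proof. ∎

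### 5.4. Proof of Theorem 2

We have $n(1-e^{-z'p})\le\mathbb E_{\mathbb Q_z}J\le(1+\epsilon)\sum_jm_j$. By (6), this mean is below $x$ at the left endpoint of $\mathcal Z$ and above $x$ at the right endpoint. It therefore equals $x$ at some $z_*$.

By Lemmas 4 and 5, the event $\{|J-x|\le T/L^5,\ R\ge-C\Delta\}$ has $\mathbb Q_{z_*}$-probability at least $1/2$. By (7),
$$\mathbb P(|J-x|\le T/L^5)\ge z_*^{-x}\Phi(z_*)e^{-C\Delta}.$$
Lemma 1(a) bounds the left side by $\alpha e^{CT/L^4}\le\alpha e^{C\Delta}$. Thus $z_*^{-x}\Phi(z_*)\le\alpha e^{C\Delta}$.

Equation (7) and Lemma 4 also give $\Psi(z)=\Phi(z)e^{O(\Delta)}$ for all $z\in\mathcal Z$. The last bound therefore holds, with a larger $C$, at the grid point nearest $z_*$, and hence at the selected $z$. Finally,
$$\mathbb E\hat\alpha^2\le\big(z^{-x}\Phi(z)\big)^2\,\mathbb E_{\mathbb Q}e^{2R}\le\alpha^2e^{C\Delta}.\qquad∎$$

## 6. Polynomial Cost Below the Threshold

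We now sample the tilted default times with a Markov chain that moves one firm at a time. The usual mixing conditions bound a norm of a worst-case influence matrix (Hayes 2006), and (1) provides no such bound. We use the Bochner method of Boudou et al. (2006). The additional idea is to choose rates that respect the order of time. In the resulting bound, a firm interacts only with dependents that default before its proposed default time. Their expected total weight is $O(L)$ in every configuration.

### 6.1. Discretization

Assume $\epsilon\le1/(4L)$, and define
$$V_i(\tau)=I(\tau_i\le1)\log\Big(1+\sum_jA_{ij}I(\tau_j\le\tau_i)\Big)-a_i\bar\tau_i-a_i\sum_jA_{ij}(\bar\tau_i-\bar\tau_j)^+.$$
Then $-\bar p\le V_i\le\epsilon$, and (2) equals $\prod_ia_i^{I(\tau_i\le1)}e^{V_i}$ almost everywhere. Put
$$U_j=\sum_{i\ne j}V_i,\qquad b_j=\sum_ia_iA_{ij},\qquad H_j(t)=\sum_iA_{ij}I(\tau_i<t).$$
Write $\tau^{j,t}$ for $\tau$ with coordinate $j$ set to $t$. If $t_0\le t$ and $t_0\le\tau_i$ for all $i\neq j$, then
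$$U_j(\tau^{j,t})-U_j(\tau^{j,t_0})\le b_j\bar t-\frac{H_j(t)}{1+\epsilon}. \tag{9}$$

Let $M=n^{10}$. For a constant $K$, set
$$S_j=\big\{t\in\{1/M,2/M,\dots,1,\infty\}:\ b_j\bar t\le KL\big\}.$$
This set contains $1/M$. Let $\nu_j(t)=za_j/M$ for $t\le1$ and $\nu_j(\infty)=1$. On $\prod_jS_j$, define the weights $W(\tau)=\prod_j\nu_j(\tau_j)e^{V_j(\tau)}$. Let $|W|$ be their sum, and let $\pi=W/|W|$.

**Lemma 6.** *For a suitable constant $K$, every event $E$ determined by $J$ satisfies $W(E)/\Psi(z)=\mathbb P_z(E)+O(n^{-5})$.*

**Proof.** Apply (9) with $t_0=0$, and use Lemma 1(c). The $\mathbb P_z$-density of $\tau_j$ at $t$, including the atom at $\infty$, is at most
$$2n^3e^{b_j\bar t}\,\mathbb E_z^{\{j\}}e^{-H_j(t)/(1+\epsilon)},$$
where the expectation is under the tilted law started with $j$ in default. By Lemma 1(c), the other default times are bounded above by independent exponential times of rates $z'a_i$. The expectation is therefore at most
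$$\exp\Big\{-\sum_i(1-e^{-z'a_i\bar t})(1-e^{-A_{ij}/(1+\epsilon)})\Big\}=e^{-(z-o(1))b_j\bar t}.$$
The density is thus at most $2n^3e^{-cb_j\bar t}$. Let $[\tau]$ denote $\tau$ rounded up to the grid. For large $K$, it lies in $\prod_jS_j$ with probability at least $1-n^{-5}$.

Let $Y$ count the defaults that share a grid cell with another default. Rounding changes $\sum_iV_i$ by at most $Y+n/M$. The default times are dominated by a Poisson process of rate $2n^2$, so $\mathbb E_ze^Y\le1+O(n^4/M)$. The lemma follows from the identity
$$\frac{W(\sigma)}{\Psi(z)}=\mathbb E_z\Big[e^{\sum_i(V_i([\tau])-V_i(\tau))};\ [\tau]=\sigma\Big].\qquad∎$$

### 6.2. Spectral Gap

Let $q_j^\tau$ be the law on $S_j$ proportional to $\nu_j(t)e^{U_j(\tau^{j,t})}$. It does not depend on $\tau_j$. Let coordinate $j$ jump to $t$ at rate
$$\kappa_j(\tau,t)=q_j^\tau(t)\exp\big\{V_j(\tau^{j,\max(t,\tau_j)})-V_j(\tau)\big\}. \tag{10}$$
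In particular, a move to an earlier time has rate exactly $q_j^\tau(t)$.

Given the other coordinates, $\pi(\tau)\kappa_j(\tau,t)$ is proportional to $q_j^\tau(\tau_j)q_j^\tau(t)\exp V_j(\tau^{j,\max(t,\tau_j)})$. This is symmetric in $\tau_j$ and $t$, so the chain is reversible for $\pi$. It is irreducible, and $\kappa_j/q_j^\tau\in[1/2,2]$.

**Proposition 1.** *If $c_0$ is small enough and $\epsilon\le c_0/L$, the chain (10) has spectral gap at least $1/4$.*

**Proof.** Write $\nabla_{j,t}f=f(\tau^{j,t})-f(\tau)$ and $\mathcal L_jf=\sum_t\kappa_j(\tau,t)\nabla_{j,t}f$. Let $\mathcal L=\sum_j\mathcal L_j$, and let
$$\mathcal E(f)=\tfrac12\,\mathbb E_\pi\sum_{j,t}\kappa_j(\tau,t)(\nabla_{j,t}f)^2.$$
It suffices to prove $\mathbb E_\pi(\mathcal Lf)^2\ge\mathcal E(f)/4$ for all $f$. Each rate $\kappa_j(\tau,t)$ is at least half the conditional $\pi$-probability of $t$ given the other coordinates. Each single-coordinate chain therefore has gap at least $1/2$, and
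$$\sum_j\mathbb E_\pi(\mathcal L_jf)^2\ge\tfrac12\mathcal E(f). \tag{11}$$
It remains to bound the cross terms.

*Step 1: A uniform moment bound.* By (9) with $t_0=1/M$, for every $\tau$,
$$\sum_tq_j^\tau(t)e^{H_j(t)/2}\le e^{KL}\,\frac{\sum_t\nu_j(t)}{\nu_j(1/M)}\le n^{K+12}.$$
Jensen's inequality gives $\sum_tq_j^\tau(t)e^{2H_j(t)/L}\le C$. Since $4\epsilon\le1/L$,
$$\sum_tq_j^\tau(t)e^{4\epsilon H_j(t)}\le C,\qquad \sum_tq_j^\tau(t)H_j(t)e^{4\epsilon H_j(t)}\le CL. \tag{12}$$
These constants, and those below, do not depend on $c_0$.

*Step 2: The effect of a move to a later time.* Fix $i\ne j$. Consider a rectangle of four configurations in which coordinate $i$ takes values $s^-<s^+$ and coordinate $j$ takes values $t^-<t^+$. Let $\square$ denote the mixed second difference over it. The definition of $V$ gives
$$\begin{aligned}|\square V_i|&\le2A_{ij}I(s^-<t^+),\\ |\square V_k|&\le A_{ki}A_{kj}I(\tau_k<\min(s^+,t^+)),\qquad k\ne i,j.\end{aligned} \tag{13}$$
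For the first bound, note that the effect on $V_i$ of moving $j$ from $t^-$ to $t^+$ is the same for all $\tau_i\ge t^+$. For the second, use that the second derivative of $\log(1+u)$ is bounded by 1 in absolute value.

At a configuration $\tau$, define
$$d_{ij}(s,t)=2A_{ij}I(\tau_i<t)+\sum_kA_{ki}A_{kj}I(\tau_k<\min(s,t)),$$
$$\bar d_{ij}(s)=\sum_tq_j^\tau(t)\,d_{ij}(s,t)\,e^{d_{ij}(s,t)}.$$
We have $d_{ij}(s,t)\le\epsilon(2+H_j(t))$. By (12), $\bar d_{ij}(s)\le C\epsilon L\le1$ for small $c_0$.

For $s>\tau_i$, put $\rho_j=q_j^{\tau^{i,s}}(t)/q_j^\tau(t)$. Apply (13) to the rectangle $\{\tau_i,s\}\times\{1/M,t\}$. It shows that $\rho_j=e^{\phi(t)}/\sum_vq_j^\tau(v)e^{\phi(v)}$ for a function with $|\phi(t)|\le d_{ij}(s,t)$. Hence
$$|\log\rho_j|\le d_{ij}(s,t)+\bar d_{ij}(s). \tag{14}$$
The symmetric bound holds for $\rho_i=q_i^{\tau^{j,t}}(s)/q_i^\tau(s)$ when $t>\tau_j$.

*Step 3: Completing the square.* Expand $\mathbb E_\pi[\mathcal L_if\,\mathcal L_jf]$ and group its terms by rectangles. A corner $\tau$, with opposite values $s$ and $t$, contributes $w\,\nabla_{i,s}f\,\nabla_{j,t}f$, where
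$$w=\pi(\tau)\kappa_i(\tau,s)\kappa_j(\tau,t).$$
Let $w^*$ be the value of $w$ at the corner where both coordinates take their later values. The four products $\nabla_{i,s}f\,\nabla_{j,t}f$ sum to $(\square f)^2\ge0$. Replacing $w$ by $w-w^*$ at every corner can therefore only decrease the total. With $\rho=w^*/w$, we obtain
$$\sum_{i\ne j}\mathbb E_\pi[\mathcal L_if\,\mathcal L_jf]\ge-\mathbb E_\pi\Xi, \tag{15}$$
where
$$\Xi=\sum_{i\ne j}\sum_{s,t}\kappa_i(\tau,s)\kappa_j(\tau,t)\,|1-\rho|\,|\nabla_{i,s}f|\,|\nabla_{j,t}f|.$$

Reversibility and (10) give
$$\rho=\begin{cases}1,&s<\tau_i,\ t<\tau_j,\\ \rho_j,&s>\tau_i,\ t<\tau_j,\\ \rho_i,&s<\tau_i,\ t>\tau_j,\\ \rho_i\rho_j\exp\big(-\sum_{k\ne i,j}\square V_k\big),&s>\tau_i,\ t>\tau_j.\end{cases}$$
In the last case, applying reversibility in each coordinate yields $\rho=e^{-\square\log\pi}(\rho_ie^{\square V_i})(\rho_je^{\square V_j})$, which is the stated expression.

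Each of $\rho_i,\rho_j$ occurs only where (14) applies. Using (13), (14), and $|1-e^y|\le|y|e^{|y|}$, we get
$$|1-\rho|\le C\big[d_{ij}(s,t)+\bar d_{ij}(s)+d_{ji}(t,s)+\bar d_{ji}(t)\big]e^{2\epsilon H_i(s)+2\epsilon H_j(t)}. \tag{16}$$

*Step 4: Summation.* Fix $\tau$, and put
$$\Gamma_j^2=\sum_tq_j^\tau(t)(\nabla_{j,t}f)^2,\qquad F_j(t)=q_j^\tau(t)e^{2\epsilon H_j(t)}\big(|\nabla_{j,t}f|+\Gamma_j\big).$$
By (12), $\sum_tF_j(t)\le C\Gamma_j$. Also, $\Gamma_j\bar d_{ij}(s)\le C\sum_td_{ij}(s,t)F_j(t)$. So (16) and symmetry give
$$\Xi\le C\sum_{i\ne j}\sum_{s,t}d_{ij}(s,t)F_i(s)F_j(t)\le C\sum_k(\Gamma_ky_k+y_k^2),$$
where $y_k=\sum_jA_{kj}\sum_{t>\tau_k}F_j(t)$. By (1) and two applications of the Cauchy–Schwarz inequality,
$$y_k^2\le4\epsilon\sum_jA_{kj}\Gamma_j^2\sum_{t>\tau_k}q_j^\tau(t)e^{4\epsilon H_j(t)}.$$
Summing over $k$ produces the factor $H_j(t)$, so (12) gives $\sum_ky_k^2\le C\epsilon L\sum_j\Gamma_j^2$. Therefore
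$$\mathbb E_\pi\Xi\le C\sqrt{\epsilon L}\;\mathbb E_\pi\sum_j\Gamma_j^2\le C\sqrt{c_0}\,\mathcal E(f).$$
Choose $c_0$ so that the last coefficient is at most $1/4$, and combine (11) and (15). ∎

### 6.3. Proof of Theorem 3

By Lemma 1(b) and continuity, $\mathbb P_z(J\ge x)=1/2$ for some $z\in\mathcal Z$. A move of the chain changes $J$ by at most one, and the total jump rate is at most $2n$. Applying Proposition 1 to $I(J\ge x)$ gives
$$\tfrac14\,\pi(J\ge x)\,\pi(J<x)\le2n\,\pi(J=x).$$
By Lemma 6, $\mathbb P_z(J=x)\ge c/n$. The same bound, with a smaller $c$, holds at the nearest point of $\mathcal Z_n$. At any $z$ satisfying such a bound, Lemma 6 yields
$$\alpha=z^{-x}\Psi(z)\mathbb P_z(J=x)=(1+O(n^{-4}))\,z^{-x}\,|W|\,\pi(J=x). \tag{17}$$

Since $\min_\tau\pi(\tau)\ge e^{-CnL}$, the chain samples $\pi$ to total variation error $e^{-n^3}$ in polynomial time. Estimate $\pi(J=x)$ within $n^{-4}$ at every point of $\mathcal Z_n$, and keep the point with the largest estimate.

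For $|W|$, we use a product estimator as in Jerrum and Sinclair (1993). Replace $A$ by $\theta A$, for $\theta=0,1/n,\dots,1$, keeping the sets $S_j$ fixed. Proposition 1 still applies, because its proof requires of these sets only that $1/M\in S_j$ and $b_j\bar t\le KL$ on $S_j$. At $\theta=0$, the sum $|W|$ factorizes. Successive weights differ pointwise by a factor in $[1/e,e]$. Each ratio of successive sums is thus the mean of a bounded variable, which we estimate within $n^{-4}$.

By Hoeffding's inequality, polynomially many samples make all these estimates valid with probability at least $1-e^{-n^2}$. Substitution in (17) then has relative error $O(n^{-3})$. Truncate the output at 1. Since $\alpha\ge e^{-CT}$, its mean squared error is at most $\alpha^2/n$. ∎

## 7. Conclusion

For nearly homogeneous portfolios with linear contagion, the obstacle to strong efficiency is computational and affects every simulation method. Under Assumptions A and B, polynomial cost is attainable when $\epsilon\log n$ is small. When $\epsilon\log n$ is large and $\epsilon\le\epsilon_0$, the optimal worst-case cost is $\exp(\Theta(\epsilon^3T/\log n))$ under Gap-ETH.

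We have located the transition only up to a constant factor, and have not tried to reduce the high polynomial degree in Theorem 3. The upper bounds use constant baseline intensities and unit position losses. Their extension to diffusive risk factors remains open.

## Appendix. Proof of Lemma 1

Generate defaults by thinning independent Poisson processes of rate $\bar p$, one per firm. Because $A\ge0$, this coupling is monotone in the initial default set. It also places $J$ stochastically between $\mathrm{Bin}(n,1-e^{-p})$ and $\mathrm{Poisson}(n\bar p)$.

We also use a scaling property. If $P_u(B,B')$ is a transition probability over a period of length $u$, then $u^{-n}P_u(B,B')$ is nonincreasing in $u$. Indeed, rescaling the jump times to $[0,1]$ writes $P_u(B,B')$ as $u^{|B'\setminus B|}$ times an integral that is nonincreasing in $u$.

(a) By (2), $\alpha\ge\binom nxp^xe^{-n\bar p}\ge e^{-CT}$. The Poisson bound gives $\alpha\le e^{-cT}$. Deleting the last default in (2) gives
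$$\mathbb P(J=k+1)\le n\bar pe^{\bar p}\,\mathbb P(J=k)\le n\,\mathbb P(J=k).$$
By scaling, exactly $k$ defaults occur by time $1-1/n$ with probability at least $\mathbb P(J=k)/4$. Exactly one more then occurs with probability at least $(p/n)e^{-\bar p}$. This gives the lower bound on the ratio.

(b) The stochastic bounds give $\log\Psi(w)=(w-1)T+O((\epsilon+p)T)$ for $1\le w\le2\zeta_2+1$. The probability $\mathbb P_z(J\ge wT)$ for $w>z$, or $\mathbb P_z(J\le wT)$ for $w<z$, is at most
$$(z/w)^{wT}\,\frac{\Psi(w)}{\Psi(z)}\le\exp\{-cT(w-z)^2+CT(\epsilon+p)\}.$$
Take $|w-z|$ to be a large constant times $\sqrt{\epsilon+1/L}$.

(c) The tilted law is a Doob transform, which multiplies the rate of firm $i$ by $h(t,B\cup\{i\})/h(t,B)$. In the coupling, the final count from $B\cup\{i\}$ is independent of the points of $i$. It is at least the count from $B$, and exceeds that count if $i$ has no points. Hence
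$$h(t,B)\le(1/z+\bar p)\,h(t,B\cup\{i\}),$$
which gives the lower bound on the rates.

By the backward equation, the total tilted rate is the total original rate minus $\partial_t\log h$. By scaling, it is at most $n+n/(1-t)$. This is at most $2n^2$ when $1-t\ge1/n$. Otherwise, the Poisson bound shows that each multiplier is at most $ze^z$, so the total rate is $O(n)$. Finally, the bound on the total rate at time 0 gives $p\,h(0,\{j\})/\Psi(z)\le2n^2$, and $p\ge1/n$. ∎
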